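# The Entrywise Sample Complexity of Contractive Linear Cyclic Causal Models with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Given unlimited data, about $\log_2 n$ experiments identify the direct effects in a linear cyclic model with latent variables over $n$ observed variables. We ask how much data is needed to estimate every direct effect to within $\varepsilon$. The model may be dense. We assume that its coefficient matrix has spectral norm at most a fixed $\gamma<1$, that its disturbance covariance has bounded spectral norm, and that interventions are standard normal.

With randomly chosen experiments, $O(\varepsilon^{-2}\log^2(1/\varepsilon)\log n)$ samples suffice in total. For small $\varepsilon\ge n^{-1/7}$ we prove a matching lower bound for all nonadaptive procedures, and for adaptive ones when also $\varepsilon\le1/\log n$.

Two further limits hold for fixed small $\varepsilon$ and large $n$. If the set of experiments is fixed and at most $n^\alpha$ samples are taken, with $\alpha<1/2$, then order $\varepsilon^{-2}\log n$ experiments are sufficient and, up to a factor $\log(1/\varepsilon)$, necessary. If each experiment intervenes on at most a fraction $p\le1/2$ of the variables, the sample complexity is $\varepsilon^{-\Theta(\log(1/p))}\log n$.

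**Keywords:** causality, randomized experiments, cycles, latent variables, sample complexity, minimax lower bounds

## 1. Introduction

Many systems that scientists wish to understand causally have more components than there are samples to study them with. Randomization removes confounding, but it does not by itself separate a direct effect from the combined effect of many indirect paths. In a large network these paths can be individually invisible and still add up to as much as the direct effect.

For linear models with feedback and latent confounding, Hyttinen, Eberhardt and Hoyer (2012) settled the problem in the infinite sample limit. The direct effects are identified exactly when the experiments satisfy their *pair condition*: for each ordered pair of variables, some experiment randomizes the first and leaves the second alone. This takes only $(1+o(1))\log_2 n$ experiments (Spencer, 1970; Hyttinen et al., 2013). They also report that, at equal total sample size, larger intervention sets give better estimates.

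How much of this economy survives when the samples are counted too? The closest earlier work is by Hütter and Rigollet (2020), who obtain nearly minimax rates in Frobenius norm under the spectral norm condition used here. They assume bounded in-degree and independent disturbances of equal variance, and their near-optimal guarantee requires a sample size polynomial in $n$. Other work bounds the number and size of experiments for learning cyclic graphs from independence relations (Mokhtarian et al., 2023), the cost of learning discrete models on known graphs of bounded degree (Acharya et al., 2018), and the sample size for recovering strongly connected components (Oh et al., 2026).

Here we drop sparsity, allow confounding, and measure the largest error in any direct effect. Under the norm bounds of Definition 1 we obtain three results. They are summarized here for fixed small $\varepsilon$ and large $n$; the theorems give the exact ranges.

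1. The optimal total sample size of nonadaptive randomized procedures is of order $\varepsilon^{-2}\log^2(1/\varepsilon)\log n$. By comparison, the single-intervention and all-but-one designs need $n$ samples just to run each experiment once.
2. No fixed set of $O(\log n)$ experiments can make the worst-case error tend to zero using $n^{0.49}$ samples, even if it satisfies the pair condition. A quantitative form of the condition repairs this with a nearly optimal number of experiments.
3. Intervening on any fixed fraction $p\le 1/2$ of the variables keeps the sample size logarithmic in $n$, but the exponent of $1/\varepsilon$ is of order $\log(1/p)$.

All the lower bounds already hold for acyclic Gaussian models without confounders.

Several ideas are borrowed. Cortez et al. (2022) extrapolate in the treatment probability to estimate an average effect under network interference. Allocating samples according to Lagrange weights goes back to Hoel and Levine (1964). Dense nuisance parameters with random signs, analyzed by second moments, are a standard source of lower bounds (Ingster and Suslina, 2003; Cai and Guo, 2017). Section 4 parallels deterministic sketching (Cormode and Muthukrishnan, 2005; Nelson et al., 2014) and uses a rank bound of Alon (2009).

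Section 2 defines the model. Sections 3, 4 and 5 treat the number of samples, the number of experiments and the size of the experiments. Sections 6 and 7 give extensions and conclusions. The proofs are in the appendices.

## 2. Model

We use the model and the canonical experiments of Hyttinen et al. (2012), with norm bounds added.

### 2.1 Contractive Linear Cyclic Model with Latent Variables

The variables are indexed by $\mathcal V=\{1,\dots,n\}$ and satisfy $\mathbf x=\mathbf B\mathbf x+\mathbf e$. The entry $b_{ji}$ is the *direct effect* of $x_i$ on $x_j$, and dependence among the disturbances represents latent confounding. We write $\|\cdot\|$ for the spectral norm and $\boldsymbol\delta_i$ for the $i$th coordinate vector.

**Definition 1 (Contractive Model)** *Fix $\gamma\in(0,1)$. A model is* contractive *if $\mathbf B$ has zero diagonal, $\|\mathbf B\|\le\gamma$, and $\mathbf e$ has mean zero and covariance $\boldsymbol\Sigma_{\mathbf e}$ with $\|\boldsymbol\Sigma_{\mathbf e}\|\le1$.*

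The distribution of $\mathbf e$ is otherwise arbitrary, and faithfulness is not assumed. The positive constants $c,C,\varepsilon_0,n_0$ below depend only on $\gamma$ unless stated otherwise, and may change between occurrences.

### 2.2 Experiments

An experiment splits $\mathcal V$ into an intervened set $\mathcal J$ and a passive set $\mathcal U$, with diagonal indicator matrices $\mathbf J$ and $\mathbf U$. One sample from it is

$$\mathbf x=(\mathbf I-\mathbf U\mathbf B)^{-1}(\mathbf U\mathbf e+\mathbf J\mathbf c),\tag{1}$$

where $\mathbf c\sim N(\mathbf 0,\mathbf I)$ is independent of $\mathbf e$. For $i\in\mathcal J$ and $j\in\mathcal U$, the *experimental effect* $t(x_i\rightsquigarrow x_j\|\mathcal J)=E[x_ix_j]$ is the coefficient of $c_i$ in $x_j$.

**Definition 2 (Accurate Procedure)** *A procedure with $N$ samples chooses passive sets $\mathcal U_1,\dots,\mathcal U_N$ in turn, receives one fresh sample from each, and outputs $\hat{\mathbf B}$. Each choice may depend on a random seed and on earlier samples. The procedure is*

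- nonadaptive *if the choices depend only on the seed;*
- confined *to a fixed set of experiments if all its choices lie in that set;*
- $\varepsilon$-accurate *if, for every contractive model, $\max_{i\ne j}|\hat b_{ji}-b_{ji}|\le\varepsilon$ with probability at least $2/3$ over the seed and the samples.*

## 3. Number of Samples

We first give an estimator (Section 3.1) and then show that its sample size has the optimal order (Section 3.2).

### 3.1 Sufficiency

Consider a model with edges $x_1\to x_2\to x_3$ and $x_1\to x_3$. Intervene on $x_1$, observe $x_3$, and leave $x_2$ passive with probability $\theta$. The average experimental effect is $b_{31}+\theta b_{32}b_{21}$, so its values at two choices of $\theta$ determine $b_{31}$. This never requires estimating $b_{32}$ or $b_{21}$, and it would work equally well with a million parallel mediators.

In general, let $\varphi_{ji}(\theta)$ be the mean of $t(x_i\rightsquigarrow x_j\|\mathcal J)$ when $i\in\mathcal J$, $j\in\mathcal U$, and every other variable is passive independently with probability $\theta$.

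**Lemma 3 (Response Curve)** *In a contractive model $\varphi_{ji}=\sum_{\ell\ge0}\varphi^{(\ell)}_{ji}$, where $\varphi^{(\ell)}_{ji}$ is a polynomial of degree at most $\ell$, bounded in absolute value by $\gamma^{\ell+1}$ on $[0,1]$. Moreover, $\varphi_{ji}(0)=b_{ji}$, and $\varphi_{ji}(1)$ is the total effect $t(x_i\rightsquigarrow x_j\|\{i\})$.*

If all variables are passive independently with probability $\theta$, one sample is informative about a fraction $\theta(1-\theta)$ of all pairs. We cannot therefore sample at $\theta=0$, but we can extrapolate to it. Given nodes $\theta_1,\dots,\theta_M\in(0,1)$ and weights $\lambda_1,\dots,\lambda_M$, not all zero, put

$$S=\sum_{r=1}^M\frac{|\lambda_r|}{\sqrt{\theta_r(1-\theta_r)}},\qquad s^2=\frac{3S^2}{(1-\gamma)^2}.$$

**Algorithm 1** Extrapolation of experimental effects

1. Repeat independently $N=\lceil54s^2\varepsilon^{-2}\log(12n^2)\rceil$ times:
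   - (a) Draw $r$ with probability $|\lambda_r|/(S\sqrt{\theta_r(1-\theta_r)})$.
   - (b) Make each variable passive with probability $\theta_r$, and take one sample.
   - (c) Form the matrix $\mathbf Z=\dfrac{S\operatorname{sgn}\lambda_r}{\sqrt{\theta_r(1-\theta_r)}}\,\mathbf U\mathbf x\mathbf x^T\mathbf J$.
2. Clip all entries to $[-4s^2/\varepsilon,\,4s^2/\varepsilon]$ and output the average of the $N$ matrices.

**Lemma 4 (Extrapolation)** *With probability at least $5/6$, the $(j,i)$ entry of the output is within $\varepsilon/2$ of $\sum_r\lambda_r\varphi_{ji}(\theta_r)$ for all $i\ne j$.*

By Lemma 3, $M=O(\log(1/\varepsilon))$ nodes are enough. Chebyshev nodes give $S=2M$, which leads to the following bound.

**Theorem 5 (Samples–Sufficiency)** *For $n\ge2$ and $0<\varepsilon\le1/2$ there is a nonadaptive $\varepsilon$-accurate procedure with*

$$N\le C\,\frac{\log^2(1/\varepsilon)\,\log n}{\varepsilon^2}.$$

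### 3.2 Necessity

The factor $\log^2(1/\varepsilon)$ might look like an artifact of extrapolation. To see why it is unavoidable, connect $x_i$ to $x_j$ both directly and through $D$ wide layers of mediators, placed at random and given random signs. The coefficients can be chosen so that an experiment with passive fraction $\theta$ shows an effect close to $3\varepsilon q(\theta)$, for a polynomial $q$ of our choice with $q(0)=1$. With few samples the layers cannot be found. The experimenter is then left with an extrapolation problem, whatever experiments are chosen.

The next lemma makes this precise. Throughout, $\beta=\min(\gamma/3,1/100)$ and $\Phi_*=(\log n)/144$. Fix a set $\mathcal Y$ of $\lceil\sqrt n\rceil$ variables and let $\mathcal W=\mathcal V\setminus\mathcal Y$.

**Lemma 6 (Hidden Chain)** *Let $n\ge n_0$ and $1\le D\le\log n$. Let $q(\theta)=\sum_{\ell=0}^Dq_\ell\theta^\ell$ with $q_0=1$, and suppose that $a_\ell=3\varepsilon q_\ell\beta^{-\ell}$ satisfies $\|\mathbf a\|_1\le\beta$. There is a function $v:[0,1]\to[1,1+2\|\mathbf a\|_1^2]$ with the following property.*

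*Take any $\varepsilon$-accurate procedure with $N\le n^{0.3}$, and any $j\in\mathcal W$. Let $Q_j$ be the law of its run when it is fed samples with independent standard normal coordinates, except that $x_j$ has variance $v(|\mathcal U_t|/n)$ whenever $j\in\mathcal U_t$. Then*

$$Q_j(\Phi_j>\Phi_*)\ge\frac14,\qquad\text{where}\quad\Phi_j=\varepsilon^2\sum_{t:\,j\in\mathcal U_t}q(|\mathcal U_t|/n)^2.$$

An experiment with passive fraction $\theta$ contributes to $\Phi_j$ for only $\theta n$ values of $j$. We therefore choose $q$ to make $\theta q(\theta)^2$ uniformly small.

**Theorem 7 (Samples–Necessity)** *Let $n\ge n_0$ and $n^{-1/7}\le\varepsilon\le\varepsilon_0$. Every nonadaptive $\varepsilon$-accurate procedure has*

$$N\ge c\,\frac{\log^2(1/\varepsilon)\,\log n}{\varepsilon^2}.$$

*If in addition $\varepsilon\le1/\log n$, the same holds for adaptive procedures.*

## 4. Number of Experiments

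Algorithm 1 draws a new experiment for every sample. The pair condition gives a different kind of guarantee: one fixed set of experiments serves for all models. We now ask how large such a set must be when samples are scarce.

### 4.1 Sufficiency

The pair condition asks that $x_l$ be randomized in *some* experiment in which $x_j$ is passive. We ask for this in *most* of them.

**Definition 8 (Robust Pair Condition)** *Let $0<\rho<1$. A list of experiments satisfies the $\rho$-pair condition if every variable is passive in the same number $L\ge1$ of them, and any two variables are passive together in at most $\rho L$.*

Under this condition, plain averaging is nearly unbiased.

**Lemma 9 (Averaged Effects)** *Under the $\rho$-pair condition, every contractive model satisfies, for all $i\neq j$,*

$$\Big|\,b_{ji}-\frac1L\sum_{k:\,j\in\mathcal U_k,\ i\in\mathcal J_k}t(x_i\rightsquigarrow x_j\|\mathcal J_k)\Big|\le\frac{\rho}{(1-\gamma)^2}.$$

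**Theorem 10 (Experiments–Sufficiency)** *For $n\ge2$ and $0<\varepsilon\le1/2$ there is a fixed set of at most $C\varepsilon^{-2}\log n$ experiments, and a nonadaptive $\varepsilon$-accurate procedure confined to it with $N\le C\varepsilon^{-3}\log n$.*

### 4.2 Necessity

Record for each variable the pattern of experiments in which it is passive. If there are too few experiments, some variable's pattern is a linear combination of many others, with small coefficients. These others can serve as mediators that cancel a direct effect *exactly* in every available experiment. Unlimited data may reveal the mediators, but a small sample does not.

**Theorem 11 (Experiments–Necessity)** *Let $0<\alpha<1/2$, $n\ge n_0(\gamma,\alpha)$ and $n^{-(1-2\alpha)/4}\le\varepsilon\le\varepsilon_0$. If an $\varepsilon$-accurate procedure with $N\le n^\alpha$, adaptive or not, is confined to a fixed set of $K$ experiments, then*

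$$K\ge c\,(1-2\alpha)\,\frac{\log n}{\varepsilon^2\log(1/\varepsilon)}.$$

A constant factor in the number of experiments can thus make an exponential difference to the sample size. Choosing a small constant $\varepsilon$ in Theorems 10 and 11 gives the following.

**Corollary 12 (Cost of Few Experiments)** *For all $A>0$ and $0<\alpha<1/2$ there are $\varepsilon,A'>0$ such that the following holds for all large $n$. Every $\varepsilon$-accurate procedure confined to a fixed set of at most $A\log n$ experiments needs more than $n^\alpha$ samples. Yet $A'\log n$ samples suffice for some fixed set of at most $A'\log n$ experiments.*

The first conclusion applies in particular to the smallest sets that satisfy the pair condition.

## 5. Size of Experiments

The designs above randomize most of the variables at once. If this is impossible, we can sample the response curve only near $\theta=1$. The curve is analytic, so extrapolation still works, at a higher cost.

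**Theorem 13 (Size of Experiments)** *Let $0<p\le1/2$, $0<\varepsilon\le\varepsilon_0$ and $n\ge n_0(\gamma,p,\varepsilon)$. Let $N_p$ be the least sample size of an $\varepsilon$-accurate procedure whose experiments all have $|\mathcal J|\le pn$. Then, whether or not adaptivity is allowed,*

$$c\,\varepsilon^{-2-c\log(1/p)}\log n\ \le\ N_p\ \le\ \varepsilon^{-C\log(1/p)}\log n.$$

This proves a worst-case form of the empirical finding that larger interventions give better estimates. Even experiments on half of the variables cannot attain the exponent of $1/\varepsilon$ in Theorem 5.

## 6. Extensions

With each node $\theta_r$ replaced by $1-\theta_r$, Algorithm 1 estimates all *total* effects with the sample size of Theorem 5 (see Appendix B). The effects in all $n$ single-intervention experiments can therefore be predicted to fixed accuracy from $O(\log n)$ samples.

An accurate estimate also gives structure discovery. On the event of accuracy, the rule $|\hat b_{ji}|>\varepsilon$ reports every edge with $|b_{ji}|>2\varepsilon$ and no absent edge, however many weak edges there are.

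## 7. Conclusion

For contractive models, the direct effects can be learned entrywise from logarithmically many samples without sparsity. The pair condition does not guarantee this. The number and the size of the experiments both limit the attainable accuracy.

Some gaps remain. The constants, including $\varepsilon_0$ and $n_0$, have not been optimized, and we report no simulations. Theorem 7 does not cover adaptive procedures with $\varepsilon>1/\log n$. The experiment counts in Theorems 10 and 11 differ by a factor $\log(1/\varepsilon)$, and we do not know whether fixed sets of experiments need the $\varepsilon^{-3}\log n$ samples of Theorem 10. Finally, Theorem 11 does not apply to a small set of experiments drawn at random after the model is fixed.

## Appendix A. Proofs of Lemma 3 (Response Curve) and Lemma 4 (Extrapolation)

### A.1 Response Curve

By Equation 1,

$$t(x_i\rightsquigarrow x_j\|\mathcal J)=\sum_{\ell\ge0}\big((\mathbf U\mathbf B)^{\ell+1}\big)_{ji}.$$

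Term $\ell$ is bounded by $\gamma^{\ell+1}$. Since $j\in\mathcal U$, the leftmost $\mathbf U$ can be dropped, so the term has degree at most $\ell$ in the indicators of the other variables. Its mean is therefore a polynomial of degree at most $\ell$ in $\theta$. At $\theta=0$ we have $\mathcal U=\{j\}$, and the sum is $b_{ji}$ because $b_{jj}=0$. At $\theta=1$ we have $\mathcal J=\{i\}$. ∎

### A.2 Clipped Averages

In every experiment $\operatorname{var}(x_j)\le(1-\gamma)^{-2}$. For $i\in\mathcal J$ and $j\in\mathcal U$, write $x_j=tx_i+y$ with $y$ centered and independent of $x_i$. Then

$$E[x_i^2x_j^2]=3t^2+\operatorname{var}(y)\le3(1-\gamma)^{-2}.\tag{2}$$

Let $Z_1,\dots,Z_N$ be independent with $EZ_t^2\le s^2$, and let $\tilde Z_t$ be $Z_t$ clipped at $\tau=4s^2/\varepsilon$. Clipping changes each mean by at most $s^2/\tau=\varepsilon/4$. Bernstein's inequality, with variance bound $s^2$, range bound $2\tau$ and deviation $\varepsilon/4$, gives

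$$P\Big(\Big|\frac1N\sum_t(\tilde Z_t-EZ_t)\Big|>\frac\varepsilon2\Big)\le2\exp\Big(-\frac{N\varepsilon^2}{54s^2}\Big).\tag{3}$$

In Algorithm 1, given $r$, the event $\{j\in\mathcal U,\ i\in\mathcal J\}$ has probability $\theta_r(1-\theta_r)$. Hence $EZ_{ji}=\sum_r\lambda_r\varphi_{ji}(\theta_r)$, and $EZ_{ji}^2\le s^2$ by Equation 2. Equation 3 and a union bound over the pairs prove Lemma 4. ∎

## Appendix B. Proof of Theorem 5 (Samples–Sufficiency)

Let $T_M$ be the Chebyshev polynomial, so that $T_M(\cos\psi)=\cos M\psi$. Put $F(\theta)=T_M(1-2\theta)$. Its roots are

$$\theta_r=\sin^2(\psi_r/2),\qquad\psi_r=\frac{(2r-1)\pi}{2M},\qquad r=1,\dots,M.$$

Let $\lambda_r$ be the Lagrange weights for evaluation at $0$. They reproduce the value at $0$ of every polynomial of degree below $M$.

We have $F(0)=1$ and $F'(\theta_r)=2M(-1)^r/\sin\psi_r$, so

$$\lambda_r=\frac{F(0)}{-\theta_rF'(\theta_r)}=\frac{(-1)^{r-1}}M\sqrt{\frac{1-\theta_r}{\theta_r}}.$$

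Also $\sum_r1/\theta_r=-F'(0)/F(0)=2M^2$. It follows that $S=2M$ and $\sum_r|\lambda_r|\le S/2=M$. By Lemma 3,

$$\Big|\sum_r\lambda_r\varphi_{ji}(\theta_r)-\varphi_{ji}(0)\Big|\le(M+1)\sum_{\ell\ge M}\gamma^{\ell+1}=\frac{(M+1)\gamma^{M+1}}{1-\gamma}.$$

This is at most $\varepsilon/2$ for some $M\le C\log(1/\varepsilon)$, and Lemma 4 finishes the proof. The same argument applied to $\varphi_{ji}(1-\theta)$, with nodes $1-\theta_r$, gives the total effects. ∎

## Appendix C. A Second Moment Bound

All models in the lower bounds have $\mathbf e\sim N(\mathbf 0,\mathbf I)$. A sample then has law $N(\mathbf 0,\mathbf C)$, where $\mathbf C=\mathbf G\mathbf G^T$ and $\mathbf G=(\mathbf I-\mathbf U\mathbf B)^{-1}$. We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms.

### C.1 One Sample

Fix an experiment and a set of *core* variables. Let $\mathbf P$ be the coordinate projection on the core, and $\mathbf P^\perp=\mathbf I-\mathbf P$. Let $\boldsymbol\Gamma$ be diagonal, with entries in $[1,1.01]$ that equal $1$ outside the core. For a model $\mathbf B$, put $\boldsymbol\Delta=\boldsymbol\Gamma^{-1/2}\mathbf C\boldsymbol\Gamma^{-1/2}-\mathbf I$, and let $\Lambda$ be the density of $N(\mathbf 0,\mathbf C)$ with respect to $N(\mathbf 0,\boldsymbol\Gamma)$. Primes refer to a second model.

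**Lemma 14 (Overlap)** *Suppose that $\|\mathbf B\|\le0.03$, $\mathbf P^\perp\mathbf B=\mathbf R\mathbf X_1$ and $\mathbf P^\perp\mathbf B^T=\mathbf R\mathbf X_2$, where $\mathbf R$ has $r$ columns and $\|\mathbf X_1\|,\|\mathbf X_2\|\le1$. Suppose the same for $\mathbf B'$ and $\mathbf R'$. Let $h$ bound the absolute entries of $\mathbf R^T\mathbf R'$ and $\mathbf R^T\mathbf U\mathbf R'$. Then, under $N(\mathbf 0,\boldsymbol\Gamma)$,*

$$E[\Lambda\Lambda']\le\exp\big(\|\mathbf P\boldsymbol\Delta\mathbf P\|_F\,\|\mathbf P\boldsymbol\Delta'\mathbf P\|_F+5r^2h\big),\qquad E[\Lambda^4]\le2^{\operatorname{rank}\boldsymbol\Delta}.$$

**Proof** We have $\|\boldsymbol\Delta\|\le(0.97^{-2}-1)+0.01<1/8$. An eigenvalue $\lambda$ of $\boldsymbol\Delta$ contributes the factor $(1+\lambda)^{-3/2}(1-3\lambda)^{-1/2}$ to $E[\Lambda^4]$. This factor is at most $2$, and equals $1$ at $\lambda=0$, which proves the second claim.

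For the first claim, Gaussian integration gives

$$\log E[\Lambda\Lambda']=-\tfrac12\log\det(\mathbf I-\boldsymbol\Delta\boldsymbol\Delta')=\sum_{k\ge1}\frac{\operatorname{tr}\big((\boldsymbol\Delta\boldsymbol\Delta')^k\big)}{2k}.$$

In the $k$th trace, insert $\mathbf P$ into the $2k$ cyclic gaps between the factors, one gap at a time. Each insertion changes the trace by at most $8^{-(2k-2)}\|\boldsymbol\Delta\mathbf P^\perp\boldsymbol\Delta'\|_*$. The final trace is at most $8^{-(2k-2)}\|\mathbf P\boldsymbol\Delta\mathbf P\|_F\|\mathbf P\boldsymbol\Delta'\mathbf P\|_F$. Summing over $k$,

$$\log E[\Lambda\Lambda']\le\|\mathbf P\boldsymbol\Delta\mathbf P\|_F\|\mathbf P\boldsymbol\Delta'\mathbf P\|_F+\tfrac{64}{63}\|\boldsymbol\Delta\mathbf P^\perp\boldsymbol\Delta'\|_*.$$

Now $\mathbf C-\mathbf I=\mathbf U\mathbf B\mathbf G\mathbf G^T+\mathbf B^T\mathbf U\mathbf G^T$. Therefore

$$\mathbf P^\perp\boldsymbol\Delta=\mathbf P^\perp(\mathbf C-\mathbf I)\boldsymbol\Gamma^{-1/2}=\mathbf U\mathbf R\mathbf A_1+\mathbf R\mathbf A_2,\qquad\|\mathbf A_1\|,\|\mathbf A_2\|\le1.07.$$

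Thus $\boldsymbol\Delta\mathbf P^\perp\boldsymbol\Delta'=(\mathbf P^\perp\boldsymbol\Delta)^T(\mathbf P^\perp\boldsymbol\Delta')$ is a sum of four terms. Each contains $\mathbf R^T\mathbf R'$ or $\mathbf R^T\mathbf U\mathbf R'$, and so has nuclear norm at most $1.07^2r^2h$. Finally, $\frac{64}{63}\cdot4\cdot1.07^2<5$. ∎

### C.2 A Whole Run

Let $Q$ be the law of a run, including the seed, in which each sample is drawn from a reference law $N(\mathbf 0,\boldsymbol\Gamma)$ determined by the chosen experiment. Let $\omega$ be a random model. Its likelihood ratio with respect to $Q$ is $L_\omega=\prod_t\Lambda_t$, the product being over the samples drawn. If $\bar P$ is the mixture over $\omega$, and $\omega'$ is an independent copy of $\omega$, then Cauchy–Schwarz gives

$$4\,\mathrm{TV}(\bar P,Q)^2\le E_{\omega,\omega'}E_Q[L_\omega L_{\omega'}]-1.\tag{4}$$

Let $\kappa_t$ be the conditional mean of $\Lambda_t\Lambda_t'$ under $Q$ given the past. Then $\prod_t\Lambda_t\Lambda'_t/\kappa_t$ has mean one, also for a run that may stop early. Hence, for any event $G$ and constant $b$,

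$$\prod_t\kappa_t\le b\ \text{ on }G\quad\Longrightarrow\quad E_Q[L_\omega L_{\omega'}\mathbf 1_G]\le b.\tag{5}$$

## Appendix D. Proof of Lemma 6 (Hidden Chain)

Put $m=\lfloor n/(2D)\rfloor$ and $\eta=n^{-1/3}$. All $o(1)$ terms below are uniform in $D$, $q$, $\varepsilon$, $j$ and the procedure.

### D.1 The Models

Fix $\sigma\in\{-1,1\}$. A random model $\omega$ is built from three independent choices:

- a uniform $i\in\mathcal Y$;
- $D$ disjoint layers of size $m$, chosen uniformly in $\mathcal W\setminus\{j\}$;
- independent uniform signs on the variables in the layers.

Let $\mathbf v_0=\sigma\boldsymbol\delta_i$. For $\ell\ge1$, let $\mathbf v_\ell$ be the sign vector of layer $\ell$ divided by $\sqrt m$. Define

$$\mathbf B=\beta\sum_{\ell=1}^D\mathbf v_\ell\mathbf v_{\ell-1}^T+\boldsymbol\delta_j\sum_{\ell=0}^Da_\ell\mathbf v_\ell^T.$$

The $\mathbf v_\ell$ are orthonormal, so $\|\mathbf B\|\le2\beta$. The model is acyclic and contractive. It has $b_{ji}=3\sigma\varepsilon$, and $b_{jy}=0$ for all other $y\in\mathcal Y$.

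Fix an experiment, and let $\theta=|\mathcal U|/n$. Let $\vartheta_\ell=\|\mathbf U\mathbf v_\ell\|^2$ be the passive fraction of layer $\ell$. Put $\mathbf z=\mathbf U\mathbf e+\mathbf J\mathbf c$, which is standard normal. Then $\mathbf v_0^T\mathbf x=\mathbf v_0^T\mathbf z$, and

$$\mathbf v_\ell^T\mathbf x=\beta\vartheta_\ell\,\mathbf v_{\ell-1}^T\mathbf x+\mathbf v_\ell^T\mathbf z\qquad(\ell\ge1).$$

If $j\in\mathcal U$, it follows that

$$x_j=z_j+\sum_{r=0}^Dg_r\,\mathbf v_r^T\mathbf z,\qquad g_r=\sum_{\ell\ge r}a_\ell\beta^{\ell-r}\vartheta_{r+1}\cdots\vartheta_\ell.$$

So $\operatorname{cov}(x_i,x_j)=\sigma g_0$ and $\operatorname{var}(x_j)=1+\sum_rg_r^2$.

Let $\bar g_r(\theta)$ be the value of $g_r$ when every $\vartheta_\ell$ equals $\theta$. Then $\bar g_0(\theta)=3\varepsilon q(\theta)$. Define $v(\theta)=1+\sum_r\bar g_r(\theta)^2$. Both $\sum_r|g_r|$ and $\sum_r|\bar g_r|$ are at most $\|\mathbf a\|_1/(1-\beta)$, so $v$ has the stated range. Let $\boldsymbol\Gamma$ be the covariance of a sample under $Q_j$.

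If $|\vartheta_\ell-\theta|\le\eta$ for all $\ell$, then $\sum_r|g_r-\bar g_r|\le\|\mathbf a\|_1\eta\sum_kk\beta^k\le\eta$. In that case, for $j\in\mathcal U$,

$$\Delta_{ii}=0,\qquad|\Delta_{jj}|\le\eta,\qquad|\Delta_{ij}|\le3\varepsilon|q(\theta)|+\eta.\tag{6}$$

For $j\notin\mathcal U$ all three entries vanish. In every case $\operatorname{rank}\boldsymbol\Delta\le2\operatorname{rank}\mathbf B+1\le2D+3$.

### D.2 Good Experiments

Take independent models $\omega,\omega'$. Call an experiment *good* for them if, for all $1\le\ell,k\le D$, each of

$$|\vartheta_\ell-\theta|,\qquad|\vartheta'_\ell-\theta|,\qquad|\mathbf v_\ell^T\mathbf v_k'|,\qquad|\mathbf v_\ell^T\mathbf U\mathbf v_k'|$$

is at most $\eta$.

The passive fraction of $\mathcal W\setminus\{j\}$ is within $(|\mathcal Y|+1)/n\le\eta/2$ of $\theta$. We apply Hoeffding's (1963) inequality for sampling without replacement to the first two quantities. Given the layers, each of the two inner products is a sum of at most $m$ independent terms $\pm1/m$, so the same inequality applies to them. A fixed experiment therefore fails to be good with probability at most $8D^2e^{-m\eta^2/2}$.

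For a good experiment, apply Lemma 14 with $h=\eta$, as follows.

- If $i\ne i'$, use the core $\{j\}$ and $\mathbf R=(\mathbf v_0,\dots,\mathbf v_D)$. The overlaps involving $\mathbf v_0$ or $\mathbf v_0'$ are zero.
- If $i=i'$, use the core $\{i,j\}$ and $\mathbf R=(\mathbf v_1,\dots,\mathbf v_D)$.

In both cases $\mathbf R$ has orthonormal columns whose span contains the ranges of $\mathbf P^\perp\mathbf B$ and $\mathbf P^\perp\mathbf B^T$, so the required factorizations exist. With $\zeta=5\eta^2+5(D+1)^2\eta$, Equation 6 gives

$$\log E[\Lambda\Lambda']\le\zeta+36\,\mathbf 1[i=i']\,\mathbf 1[j\in\mathcal U]\,\varepsilon^2q(\theta)^2.\tag{7}$$

### D.3 The Stopped Run

Halt the procedure, before the sample is drawn, as soon as a chosen experiment would raise $\Phi_j$ above $\Phi_*$. Let $H$ be the event of halting. Its probability under $Q_j$ is the probability in the lemma.

Let $G$ be the event that all sampled experiments are good. We have $e^{36\Phi_*}=n^{1/4}$ and $N\zeta=o(1)$. Equations 5 and 7 therefore give

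$$E_{\omega,\omega'}E_{Q_j}[L_\omega L_{\omega'}\mathbf 1_G]\le e^{N\zeta}\big(1+n^{1/4}/|\mathcal Y|\big)=1+o(1).$$

Under $Q_j$ the run is independent of $(\omega,\omega')$. So $G$ fails with probability at most $8ND^2e^{-m\eta^2/2}$, even for an adaptive procedure. Lemma 14 also gives $E_{Q_j}L_\omega^4\le2^{(2D+3)N}$. By Cauchy–Schwarz, the complement of $G$ contributes at most

$$\big(2^{(2D+3)N}\cdot8ND^2e^{-m\eta^2/2}\big)^{1/2}=o(1),$$

because $DN\le n^{0.3}\log n$ while $m\eta^2\ge n^{1/3}/(3\log n)$.

By Equation 4, for each sign $\sigma$ the mixture law $\bar P^\sigma$ of the stopped run is within $o(1)$ of $Q_j$ in total variation.

Let $E^\sigma$ be the event that the run is not halted, that $\sigma\hat b_{jy}\ge2\varepsilon$ for some $y\in\mathcal Y$, and that $\sigma\hat b_{jy}\ge-\varepsilon$ for all $y\in\mathcal Y$. The events $E^+$, $E^-$ and $H$ are disjoint. Accuracy gives $\bar P^\sigma(E^\sigma\cup H)\ge2/3$, and so

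$$Q_j(E^\sigma)+Q_j(H)\ge2/3-o(1).$$

Adding the two inequalities yields $1+Q_j(H)\ge4/3-o(1)$. Hence $Q_j(H)\ge1/4$ for large $n$. ∎

## Appendix E. Proof of Theorem 7 (Samples–Necessity)

Set

$$D=\Big\lfloor\frac{\log(1/\varepsilon)}{8\log(9/\beta)}\Big\rfloor,\qquad q(\theta)=\frac{(-1)^D\,T_{2D+1}(\sqrt\theta)}{(2D+1)\sqrt\theta}.\tag{8}$$

This $q$ is a polynomial of degree $D$, with $q(0)=1$ and $\theta q(\theta)^2\le(2D+1)^{-2}$ on $[0,1]$. By the Chebyshev recurrence, the absolute coefficients of $T_k$ sum to at most $3^{k-1}$ for $k\ge1$. Hence

$$\|\mathbf a\|_1\le3\varepsilon(9/\beta)^D\le3\varepsilon^{7/8}.$$

For small $\varepsilon_0$ we have $\|\mathbf a\|_1\le\beta$, $D\ge1$ and $c\log(1/\varepsilon)\le D\le\log n$.

Suppose that an $\varepsilon$-accurate procedure has

$$N\le\frac{(2D+1)^2\,\Phi_*}{16\,\varepsilon^2}.$$

Since $\varepsilon^{-2}\le n^{2/7}$, we have $N\le n^{0.3}$ for large $n$, so Lemma 6 applies. On every run,

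$$\sum_{j\in\mathcal W}\Phi_j\le\varepsilon^2\sum_t|\mathcal U_t|\,q(|\mathcal U_t|/n)^2\le\frac{nN\varepsilon^2}{(2D+1)^2}\le\frac{n\Phi_*}{16}.$$

Let $Q_0$ be the law of the run when all samples are $N(\mathbf 0,\mathbf I)$. As $|\mathcal W|\ge n/2$, some $j\in\mathcal W$ has $Q_0(\Phi_j>\Phi_*)\le1/8$.

For a nonadaptive procedure this event depends only on the seed. It therefore has the same probability under $Q_j$, which contradicts Lemma 6.

For an adaptive procedure, note that

$$\mathrm{KL}\big(N(0,v)\,\|\,N(0,1)\big)\le(v-1)^2/4\le\|\mathbf a\|_1^4.$$

When $\varepsilon\le1/\log n$, the chain rule gives

$$\mathrm{KL}(Q_j\|Q_0)\le81N\varepsilon^{7/2}\le C\varepsilon^{1/2}\log^2(1/\varepsilon)<1/32$$

for small $\varepsilon_0$. By Pinsker's inequality $\mathrm{TV}(Q_j,Q_0)<1/8$, which again contradicts Lemma 6. ∎

## Appendix F. Proofs of Lemma 9 (Averaged Effects) and Theorem 10 (Experiments–Sufficiency)

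### F.1 Bias

Take an experiment with $j\in\mathcal U$ and $i\in\mathcal J$, and put $\mathcal O=\mathcal U\setminus\{j\}$. The effects $t_l$ of $x_i$ on the passive variables satisfy

$$t_j=b_{ji}+\mathbf B_{j\mathcal O}\mathbf t_{\mathcal O},\qquad(\mathbf I-\mathbf B_{\mathcal O\mathcal O})\mathbf t_{\mathcal O}=\mathbf B_{\mathcal Oi}+\mathbf B_{\mathcal Oj}t_j.$$

These are the linear constraints of Hyttinen et al. (2012, Equation 16). Since $|t_j|\le\gamma/(1-\gamma)$,

$$|t_j-b_{ji}|\le\frac{\|\mathbf B_{j\mathcal O}\|}{1-\gamma}\Big(\|\mathbf B_{\mathcal Oi}\|+\frac\gamma{1-\gamma}\|\mathbf B_{\mathcal Oj}\|\Big).$$

Over the $L$ experiments with $j$ passive, each $l\ne j$ lies in $\mathcal O$ at most $\rho L$ times. Each of the three norms therefore has mean square at most $\rho\gamma^2$. By Cauchy–Schwarz, the right-hand side has mean at most $\rho\gamma^2/(1-\gamma)^2$.

The experiments in which $i$ is also passive are omitted from the sum, and they add at most $\rho\gamma$ to the error. The total is at most $\rho/(1-\gamma)^2$. ∎

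### F.2 Construction

Put $\rho=\varepsilon(1-\gamma)^2/2$ and $L=\lceil12\rho^{-1}\log n\rceil$. Independently $L$ times, assign the variables uniformly to $\lceil2/\rho\rceil$ bins, and use each bin as a passive set. This gives at most $C\varepsilon^{-2}\log n$ experiments.

By the Chernoff bound, two given variables share a bin more than $\rho L$ times with probability at most $e^{-\rho L/6}\le n^{-2}$. So some outcome satisfies the $\rho$-pair condition, and we fix it.

Sample each experiment $\lceil C/\varepsilon\rceil$ times. Estimate $b_{ji}$ by the clipped average of $\mathbf 1[i\in\mathcal J]\,x_ix_j$ over the samples with $j$ passive, using $s^2=3/(1-\gamma)^2$. For suitable $C$ there are at least $54s^2\varepsilon^{-2}\log(12n^2)$ such samples. Equations 2 and 3 and Lemma 9 give $\varepsilon$-accuracy. ∎

## Appendix G. Proof of Theorem 11 (Experiments–Necessity)

We use the following theorem of Alon (2009). There is an absolute constant $c_0>0$ such that a real $d\times d$ matrix with unit diagonal, and off-diagonal entries at most $\xi$ in absolute value, where $d^{-1/2}\le\xi<1/4$, has rank at least $c_0\log d/(\xi^2\log(1/\xi))$.

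We may assume $K\le n$, since otherwise the claim holds trivially. Put $m=\lceil n^{\alpha+1/2}\rceil$ and $\xi=3\varepsilon/\beta^2$. Choose $\varepsilon_0$ so that $\xi<1/4$; then also $3\varepsilon\le\beta$. Reserve one variable $i$. For $l\ne i$, let $\mathbf u_l\in\{0,1\}^K$ indicate the experiments in which $l$ is passive.

### G.1 Accuracy Excludes Cancellation

We claim that there are no $j\ne i$ and $\boldsymbol\mu$ with

$$\sum_{l\ne i,j}\mu_l\mathbf u_l=-3\varepsilon\,\mathbf u_j,\qquad\|\boldsymbol\mu\|_1\le\beta^2,\qquad\|\boldsymbol\mu\|_\infty\le\beta^2/m.\tag{9}$$

Suppose there are. Draw independent uniform signs $s_l$. Put $f_l=s_l\sqrt{|\mu_l|}$ and $g_l=\operatorname{sgn}(\mu_l)f_l$, with both vectors zero at $i$ and $j$. For $\sigma=\pm1$ define

$$\mathbf B=\sigma(\mathbf f+3\varepsilon\boldsymbol\delta_j)\boldsymbol\delta_i^T+\boldsymbol\delta_j\mathbf g^T.$$

This model is acyclic, with $\|\mathbf B\|\le3\beta$ and $b_{ji}=3\sigma\varepsilon$. Let $\mathbf z=\mathbf U\mathbf e+\mathbf J\mathbf c$. In every available experiment with $j\in\mathcal U$, Equation 9 gives

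$$x_j=\sigma\Big(3\varepsilon+\sum_{l\in\mathcal U\setminus\{i,j\}}\mu_l\Big)x_i+\mathbf g^T\mathbf z+z_j=\mathbf g^T\mathbf z+z_j.$$

So $x_j$ is independent of $x_i$ and has variance $1+\|\boldsymbol\mu\|_1$.

Let $\boldsymbol\Gamma=\mathbf I+\mathbf 1[j\in\mathcal U]\,\|\boldsymbol\mu\|_1\boldsymbol\delta_j\boldsymbol\delta_j^T$, which does not depend on $\sigma$ or on the signs. Apply Lemma 14 with core $\{i,j\}$ and $\mathbf R=(\mathbf f,\mathbf g)$. Here $\mathbf P\boldsymbol\Delta\mathbf P=\mathbf 0$, so $\kappa_t\le e^{20h}$, where $h$ is the largest overlap over all $K$ experiments.

This $h$ is the largest absolute value of at most $2(K+1)$ sums. Each has the form $\sum_l|\mu_l|s_ls_l'$ or $\sum_l\mu_ls_ls_l'$ over a fixed index set. Since $\sum_l\mu_l^2\le1/m$, each sum has moment generating function at most $e^{\lambda^2/(2m)}$. Thus

$$Ee^{\sqrt m\,h}\le4(K+1)\sqrt e\le7(n+1).$$

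We have $N/\sqrt m\le n^{-(1-2\alpha)/4}$. By Equation 5 and Jensen's inequality,

$$E_{\omega,\omega'}E_Q[L_\omega L_{\omega'}]\le Ee^{20Nh}\le\big(7(n+1)\big)^{20N/\sqrt m}=1+o(1).$$

By Equation 4, the mixtures for $\sigma=1$ and $\sigma=-1$ are within $o(1)$ of each other. But an accurate procedure recovers $\sigma$ from the sign of $\hat b_{ji}$ with probability at least $2/3$ under each. This contradiction proves the claim.

### G.2 From Separation to Rank

For each $j\ne i$, the vectors $\sum_{l\ne i,j}\mu_l\mathbf u_l$ with $\boldsymbol\mu$ obeying the two bounds in Equation 9 form a compact, convex, symmetric set. By the claim it does not contain $3\varepsilon\mathbf u_j$. Separating and rescaling, we obtain $\mathbf w_j\in\mathbb R^K$ with $\mathbf w_j^T\mathbf u_j=1$ and

$$\sum_{l\ne i,j}\mu_l\,\mathbf w_j^T\mathbf u_l<3\varepsilon\qquad\text{for all such }\boldsymbol\mu.$$

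Fewer than $m$ indices $l\ne i,j$ can have $|\mathbf w_j^T\mathbf u_l|>\xi$. Otherwise, taking $\mu_l=\pm\beta^2/m$ on $m$ of them would violate this inequality.

Join each $j$ to these exceptional indices. The resulting graph on $n-1$ vertices has average degree at most $2(m-1)$. By Turán's theorem it has an independent set of size

$$d\ge\frac{n-1}{2m}\ge\frac{n^{1/2-\alpha}}4.$$

On this set the matrix $(\mathbf w_j^T\mathbf u_l)$ has unit diagonal, off-diagonal entries at most $\xi$ in absolute value, and rank at most $K$. Also $d^{-1/2}\le2\varepsilon\le\xi$, and $\log d\ge\frac14(1-2\alpha)\log n$ for large $n$. Alon's theorem now gives the stated bound. ∎

## Appendix H. Proof of Theorem 13 (Size of Experiments)

### H.1 Lower Bound

Take $D$ as in Equation 8, and $q(\theta)=(1-\theta)^D$. Then $\|\mathbf a\|_1=3\varepsilon(1+1/\beta)^D\le3\varepsilon^{7/8}\le\beta$. Every permitted experiment has passive fraction at least $1-p$, so $\Phi_j\le N\varepsilon^2p^{2D}$ on every run. Lemma 6 forces

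$$N>\min\big(n^{0.3},\ \Phi_*\,\varepsilon^{-2}p^{-2D}\big).$$

For $n\ge n_0(\gamma,p,\varepsilon)$ the second term is the smaller. Since $D\ge c\log(1/\varepsilon)$, the lower bound follows.

### H.2 Upper Bound

We use Bernstein's growth inequality. A polynomial of degree at most $\ell$ that is bounded by $1$ on $[0,1]$ is bounded by $\varrho^\ell$ inside the ellipse with foci $0,1$ whose semi-axes sum to $\varrho/2$, for any $\varrho>1$. Take $\varrho=\gamma^{-1/2}$. By Lemma 3, $\varphi_{ji}$ is analytic inside this ellipse and bounded there by $A=\gamma/(1-\sqrt\gamma)$.

Choose $\nu\in(0,1)$, depending only on $\gamma$, so that the interior of the ellipse contains all points within $2\nu$ of $[0,1]$. Put

$$\chi(z)=-\nu\log(1-z),\qquad z_*=1-e^{-1/\nu},\qquad R=1-e^{-1-1/\nu}.$$

For $|z|\le R$ we have $-\nu\le\operatorname{Re}\chi(z)\le1+\nu$ and $|\operatorname{Im}\chi(z)|\le\pi\nu/2$. Hence $F(z)=\varphi_{ji}(1-\chi(z))$ is analytic and bounded by $A$ on this closed disc. Since $\chi(z_*)=1$, we have $F(z_*)=b_{ji}$.

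Let $d=p\min(1/4,\,z_*,\,R-z_*)$, and $z_r=rd/M$ for $r=1,\dots,M$. Let $\lambda_r$ be the Lagrange weights at these points for evaluation at $z_*$. Hermite's contour formula for the interpolation error, on the circle $|z|=R$, gives

$$\Big|F(z_*)-\sum_r\lambda_rF(z_r)\Big|\le\frac{AR}{R-z_*}\Big(\frac{z_*}{R-d}\Big)^M\le\frac{AR}{R-z_*}\Big(\frac{2z_*}{R+z_*}\Big)^M.$$

This is at most $\varepsilon/2$ for some $M\le C\log(1/\varepsilon)$. The weights satisfy

$$\sum_r|\lambda_r|\le\Big(\frac Md\Big)^{M-1}\sum_{r=1}^M\frac1{(r-1)!\,(M-r)!}\le\Big(\frac{2e}d\Big)^M.$$

Run Algorithm 1 with these weights and the nodes $\theta_r=1-\chi(z_r)$. They satisfy $\nu d/M\le1-\theta_r\le p/2$, so

$$S^2\le\frac{2M}{\nu d}\Big(\frac{2e}d\Big)^{2M}.$$

Consequently $N\le\varepsilon^{-C\log(1/p)}\log n$. By Lemma 4 the output is within $\varepsilon$ of $\mathbf B$ in every entry with probability at least $5/6$.

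If a drawn experiment has $|\mathcal J|>pn$, observe passively instead. By the Chernoff bound, the probability that this ever happens is at most $Ne^{-pn/6}$, which is below $1/6$ for $n\ge n_0(\gamma,p,\varepsilon)$. The modified procedure is nonadaptive, respects the size limit, and is $\varepsilon$-accurate. ∎
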